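\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amssymb,amsfonts}

\newtheorem{lemm}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\trp}{^{\mathsf T}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\oB}{\mathsf{B}}
\newcommand{\oJ}{\mathsf{J}}
\newcommand{\oT}{\mathsf{T}}
\newcommand{\bU}{\bar U}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Asymptotics for Dynamic Recurrent Event Models with Frailties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pe\~na established the large-sample properties of semiparametric estimators in a general class of dynamic recurrent event models, and left open the case in which the units carry unobserved frailties. We settle this problem for a class of frailty families containing the gamma, inverse Gaussian and power variance families. The nonparametric maximum likelihood estimator is shown to be consistent, asymptotically Gaussian and efficient. Its limit law, and that of the likelihood ratio statistic, are also obtained when the frailty variance is zero. Covariate paths need not have bounded variation, and the risk set may vanish on the effective age scale. For the standard models with gamma frailty we determine exactly when identifiability or nonsingularity of the information fails. Failure is possible only if the true process is mixed Poisson.
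\end{abstract}

\section{Introduction and Background}
\label{sec-intro}

A patient may be readmitted to hospital several times, a compressor may repeatedly fail and be repaired, and a worker may pass through many spells of unemployment. The events of one unit are then dependent for two reasons. Each event, with the intervention that follows it, changes the risk of the next one. In addition, some units are more event-prone than others for reasons that are not recorded.

The dynamic models of Pe\~na and Hollander \cite{PenHol04} contain both mechanisms. The first is described by an effective age and a function of the accumulated number of events, and the second by a multiplicative frailty. An EM algorithm for the model with gamma frailty is given in \cite{PenSlaGon07}; see \cite{PenStrHol01} for the renewal case. For the model without frailty, Pe\~na \cite[Theorem 4]{Pen16} obtained asymptotic linear representations of the estimators, with Gaussian limits. That paper closes by posing the frailty case as an open problem. Later work on effective age models, reviewed in \cite{Beu23}, includes consistent estimation of a parametrized effective age \cite{BeuBorDoy20}. To our knowledge the frailty problem has remained open.

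The closest results concern frailty models whose baseline hazard runs in calendar time. Gamma frailties were treated by Murphy \cite{Mur94,Mur95} and Parner \cite{Par98}, more general univariate frailties in \cite{KosLeeFin04}, and recurrent events with random effects by Zeng and Lin \cite{ZenLin07}. The general theory in \cite{ZenLin10} assumes an interior true parameter, a risk probability bounded away from zero, bounded variation conditions and two identifiability conditions. On the gap time scale, Dabrowska \cite{Dab12} used U-processes to study transformation models in which no frailty is shared between gaps.

Three difficulties arise in the dynamic model. First, the posterior mean of a frailty involves the unit's exposure at all effective ages. Ages at which few units are at risk can therefore not be cut off, as they are in \cite{Pen16}, without changing the estimator. Second, the frailty-free model lies on the boundary of the parameter space. Third, frailty and event dependence can imitate each other exactly \cite{Fel43}.

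Our main result, Theorem \ref{theo-main}, extends the representations of \cite{Pen16} to the model with frailties, allowing for vanishing risk sets and for the boundary. We keep Murphy's device of comparing the estimator with an oracle step function. The usual bounded variation arguments are replaced by a rescaling argument for the likelihood equation and by an analysis of a randomly sampled Hilbert--Schmidt operator, in the spirit of \cite{KolGin00}. The expansion we obtain for the profile likelihood has the form studied in \cite{MurVaa00}.

Section \ref{sec-models} describes the models and section \ref{sec-estimators} the estimators. Section \ref{sec-prelim} collects preliminary results. Consistency is proved in section \ref{sec-consistency} and weak convergence in section \ref{sec-weak}. Section \ref{sec-ident} verifies the conditions for the standard models and identifies the exceptional cases.

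\section{Class of Dynamic Models with Frailties}
\label{sec-models}

A unit is followed over $[0,s^*]$, $s^*<\infty$. Its observed history is a filtration $\mathfrak F$, satisfying the usual conditions, on a complete probability space. The process $N^\dagger$ counts its events, which occur at times $S_1<\dots<S_K$, where $K=N^\dagger(s^*)<\infty$. We are given three predictable processes:
\begin{itemize}
\item an at-risk indicator $Y^\dagger$;
\item an effective age $\EE$ with values in $\TT=[0,t^*]$, each path of which has a continuous positive derivative on each of finitely many intervals $(a,b]$ partitioning $(0,s^*]$;
\item a relative risk $\kappa(s;\eta)>0$, three times continuously differentiable in $\eta$ on a compact convex Euclidean set $\Gamma$.
\end{itemize}
In \cite{Pen16}, $\eta=(\alpha,\beta)$ and $\kappa(s;\eta)=\rho[s,N^\dagger(s-);\alpha]\psi[X(s)\beta]$ for a covariate process $X$. For a cumulative baseline hazard $\Lambda$ with density $\lambda$, let
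\[
A^\dagger(s;\eta,\Lambda)=\int_0^sY^\dagger(s')\kappa(s';\eta)\lambda[\EE(s')]\,ds'.
\]
Given an unobserved frailty $Z>0$, the compensator of $N^\dagger$ is $ZA^\dagger$. The law of $Z$ is $G_\xi$, $\xi\in[0,\bar\xi]$, where $G_0$ is the point mass at one. Put
\[
F(k,a;\xi)=\log\int z^ke^{-az}G_\xi(dz),\qquad m(k,a;\xi)=-\partial_aF(k,a;\xi).
\]
Then $\log m(k,a;\xi)=F(k+1,a;\xi)-F(k,a;\xi)$. Write $\theta=(\eta,\xi)\in\Theta=\Gamma\times[0,\bar\xi]$. When censoring, covariates and interventions are noninformative about $Z$, as in \cite{NieGilAndSor92}, the $\mathfrak F$-intensity of $N^\dagger$ is
\begin{equation}
\label{intensity}
\nu(s;\theta,\Lambda)=Y^\dagger(s)\kappa(s;\eta)\lambda[\EE(s)]\,
m[N^\dagger(s-),A^\dagger(s;\eta,\Lambda);\xi].
\end{equation}
Our model assumption is that (\ref{intensity}) holds at a true value $(\theta^0,\Lambda^0)$, with $\eta^0$ interior to $\Gamma$ and $0\le\xi^0<\bar\xi$. Omitted parameters are set to their true values. Thus $M^\dagger=N^\dagger-\int_0^\cdot\nu\,ds$ is a local martingale. The letters $c$ and $C$ denote positive constants which may change from line to line.

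Throughout, the frailty family satisfies two conditions.
\begin{enumerate}
\item[(F1)] $F$ is three times continuously differentiable in $(a,\xi)\in[0,\infty)\times[0,\bar\xi]$. For some $d$, its derivatives of orders one to three are bounded in absolute value by $C(1+k+a)^d$.
\item[(F2)] For each $k\ge0$ there is a $c_k\in(0,1]$ such that $\inf_\xi a\,m(k,a;\xi)\ge k+c_k$ for all large $a$.
\end{enumerate}
By the Cauchy--Schwarz inequality $m$ is nondecreasing in $k$. Also, $F$ decreases in $a$ and $F(k,0;0)=0$. Hence
\begin{equation}
\label{Fbounds}
m(k,a;\xi)\ge c/(1+a),\qquad F(k,a;\xi)\le C(1+k)^d.
\end{equation}

Both conditions hold for the power variance families \cite{Hou86} with mean one and variance $\xi$. For a fixed $\sigma\in(0,1]$ these have Laplace transform $\mathcal L(a)=\exp\{-\int_0^a(1+\xi u/\sigma)^{-\sigma}du\}$. The gamma family has $\sigma=1$ and the inverse Gaussian family has $\sigma=1/2$. With $x=1+\xi a/\sigma$, induction on $k$ gives $e^{F(k,a;\xi)}=\mathcal L(a)x^{-\sigma k}p_k(\xi x^{\sigma-1})$, where $p_k(z)=\sum_jp_{kj}z^j$, $p_{k0}=1$ and
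\[
p_{kj}=\sum_{0\le i_1<\dots<i_j<k}\ \prod_{l=1}^j\{i_l+(l-1)(1-\sigma)/\sigma\}.
\]
Since $0\le p_{k,j+1}\le k^2p_{kj}/\sigma$, we have $0\le p_k^{(i)}\le(k^3/\sigma)^ip_k$ on $[0,\infty)$, and (F1) follows. Condition (F2) follows from $m\ge x^{-\sigma}$ if $\sigma<1$, and from $m=(1+\xi k)/(1+\xi a)$ if $\sigma=1$.

We observe IID copies $D_1,\dots,D_n$ of the data $D$ of one unit. Expectation over $D$ is denoted by $\PP$ and the sample average by $\Pn$.

\section{Semiparametric Estimators}
\label{sec-estimators}

\subsection{Processes on the Effective Age Scale}

We use the doubly-indexed processes of \cite{PenSlaGon07,Pen16}, with calendar time fixed at $s^*$:
\[
N(t)=\sum_{j=1}^KI\{\EE(S_j)\le t\},\qquad
Y(t;\eta)=\sum_{s>0:\,\EE(s)=t}\frac{Y^\dagger(s)\kappa(s;\eta)}{\EE'(s)}.
\]
A change of variable gives $\int f(\EE)\,dA^\dagger(\cdot;\eta,\Lambda)=\int fY(\cdot;\eta)\,d\Lambda$. The numbers $\EE_i(S_{ij})$ are called the {\em event ages}. Almost surely, $Y_i(\cdot;\eta)$ is positive at the event ages of unit $i$.

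Let $w(s;\eta)=\log\{\kappa(s;\eta)/\kappa(s;\eta^0)\}$ and $R(\eta)=\sum_{j\le K}w(S_j;\eta)$. For the baseline $g\Lambda^0$, which has density $g$ with respect to $\Lambda^0$, the log-likelihood of one unit is, up to a parameter-free term,
\[
\ell(\theta,g)=\int\log g\,dN+R(\eta)+F\Big(K,\int Y(\cdot;\eta)g\,d\Lambda^0;\xi\Big).
\]
The process $F(N^\dagger(s),A^\dagger(s;\eta,\Lambda);\xi)$ starts at zero, jumps by $\log m$ at events, and has derivative $-\nu(s;\theta,\Lambda)$ between them. So, with $\nu'=\nu(\cdot;\theta,g\Lambda^0)$,
\begin{equation}
\label{loglik}
\ell(\theta,g)-\ell(\theta^0,1)=\int\log(\nu'/\nu)\,dN^\dagger-\int(\nu'-\nu)\,ds.
\end{equation}

\subsection{Estimation of $\Lambda$ and $\theta$}

For a step function $\Lambda$ with jumps $\Lambda\{t\}$ at the event ages, define
\[
l_n(\theta,\Lambda)=n\Pn\Big[\int\log\Lambda\{t\}\,N(dt)+R(\eta)
+F\Big(K,\int Y(\cdot;\eta)\,d\Lambda;\xi\Big)\Big].
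\]
The value $\eta^0$ enters only through an additive constant. Let $\hat\Lambda_\theta$ be any maximizer of $l_n(\theta,\cdot)$; all our statements hold uniformly over this choice. Put $A_\theta=\int Y(\cdot;\eta)\,d\hat\Lambda_\theta$. The profile log-likelihood and profile score are
\[
l_P(\theta)=l_n(\theta,\hat\Lambda_\theta),\qquad
\Psi_n(\theta)=n^{-1}\nabla_\theta l_n(\theta,\Lambda)\big|_{\Lambda=\hat\Lambda_\theta}.
\]
The estimators are a maximizer $\hat\theta$ of $l_P$ over $\Theta$ and $\hat\Lambda=\hat\Lambda_{\hat\theta}$. For gamma frailty, $l_n$ is the marginal log-likelihood underlying the EM algorithm of \cite{PenSlaGon07}. Fixing $\xi=0$ gives the estimators of \cite{Pen16}.

\begin{prop}
\label{prop-exist}
The maximizers exist. With $\mu_n=\Pn N$ and $\delta=\theta-\theta^0$,
\begin{align}
\hat\Lambda_\theta(dt)&=\frac{\mu_n(dt)}{\Pn[m(K,A_\theta;\xi)Y(t;\eta)]},\label{fixed}\\
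l_P(\theta)-l_P(\theta^0)&=n\int_0^1\delta\trp\Psi_n(\theta^0+x\delta)\,dx.\label{envelope}
\end{align}
\end{prop}

\begin{proof}
By (F2), $F(k,a;\xi)\le C_k-(k+c_k)\log(1+a)$. With $a_i=\int Y_i(\cdot;\eta)d\Lambda$, the contribution of unit $i$ is thus at most a data-dependent constant plus
\[
\int\log\frac{\Lambda\{t\}}{1+a_i}\,N_i(dt)-c_{K_i}\log(1+a_i).
\]
The ratios are bounded because $a_i\ge Y_i(t;\eta)\Lambda\{t\}$. Hence $l_n\to-\infty$, uniformly in $\theta$, when any jump tends to zero or infinity. The maximization can therefore be restricted to a compact set of positive jumps. This gives existence and shows that $l_P$ is Lipschitz. Equation (\ref{fixed}) is the first-order condition. Finally, $l_P(\cdot)-l_n(\cdot,\hat\Lambda_\theta)$ is minimal at $\theta$. So the derivative of $l_P$ along a segment is given by $n\Psi_n$ wherever it exists, which proves (\ref{envelope}).
\end{proof}

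\section{Preliminaries for Asymptotics}
\label{sec-prelim}

Let $s^{(0)}(t)=\PP Y(t)$, and take $0/0=0$. The following regularity conditions are assumed in sections \ref{sec-prelim}--\ref{sec-weak}.
\begin{enumerate}
\item[(C1)] $0<\Lambda^0(t^*)<\infty$, and $s^{(0)}>0$ almost everywhere with respect to $\Lambda^0$.
\item[(C2)] For each $p\ge1$ there are a ball $\Gamma_0\subset\Gamma$ centered at $\eta^0$ and a variable $U=U(D)$ which bounds $1+K$, $\sup_tY(t)$, $\sup_{s,\eta\in\Gamma_0}e^{w(s;\eta)}$, and the norms of the first three $\eta$-derivatives of $w$ on $[0,s^*]\times\Gamma$, and which satisfies
\[
\PP U^p<\infty,\qquad\sup_t\frac{\PP[U^pY(t)]}{s^{(0)}(t)}<\infty,\qquad
\PP\Big[U^p\int\frac{dN}{s^{(0)}}\Big]<\infty.
\]
\end{enumerate}
If $s^{(0)}$ is bounded away from zero, as is assumed in \cite{Pen16}, then (C2) is only a moment condition. Section \ref{sec-ident} verifies it in models where $s^{(0)}$ may tend to zero at an arbitrary rate.

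We write $\bU$ for a variable of the form $CU^j$, which may change from line to line. Only finitely many exponents $j$ occur, and they depend only on $d$. We fix one sufficiently large $p$. Define
\[
A=\int Y\,d\Lambda^0,\qquad\bar Z=m(K,A;\xi^0),\qquad v=\partial_a^2F(K,A;\xi^0)\ge0,
\]
\[
y(t)=\PP[\bar ZY(t)],\qquad\mu=y\Lambda^0,\qquad\varphi(t;\eta)=Y(t;\eta)/y(t).
\]
Here $\bar Z$ and $v$ are the posterior mean and variance of the frailty. We use $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ in $L^2(\mu)$, and add a subscript $n$ in $L^2(\mu_n)$.

By (C2) and the Cauchy--Schwarz inequality, both $\PP[\bU Y(t)]$ and $\PP[Y(t)/\bU]$ lie between constant multiples of $s^{(0)}(t)$. Since $1/\bU\le\bar Z\le\bU$, so does $y(t)$. In particular $y$ is bounded.

For a kernel $a(D,t)$, the symbols $\PP$ and $\Pn$ integrate over $D$, while $\mu$ and $\mu_n$ integrate over $t$. Call $a$ {\em regular} if $|a|\le\bU\varphi$. Since $\varphi\le U/y$, a regular kernel satisfies
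\begin{equation}
\label{regular}
\PP|a(t)|\le C,\quad\mu|a|\le\bU,\quad
\PP\|a\|^2\le\int\frac{\PP[\bU Y]}{y}\,d\Lambda^0<\infty,\quad
\PP\!\int|a|\,dN<\infty.
\end{equation}
On $L^2(\mu)$ define
\[
\oB f=\int f\,dN-\bar Z\ip{\varphi}{f},\qquad
\oT f=\PP[v\varphi\ip{\varphi}{f}],\qquad\oJ=\mathsf I-\oT.
\]
By (\ref{regular}), $\oT$ is a nonnegative self-adjoint Hilbert--Schmidt operator. Let $\dot\ell$ and $\ddot\ell$ be the gradient and Hessian of $\ell(\theta,1)$ at $\theta^0$, with one-sided derivatives if $\xi^0=0$. We also need the regular kernel
\[
\gamma(t)=\nabla_\theta\Big\{m\Big(K,\int Y(\cdot;\eta)d\Lambda^0;\xi\Big)\varphi(t;\eta)\Big\}\Big|_{\theta=\theta^0},
\qquad\bar\gamma=\PP\gamma.
\]

\begin{prop}
\label{prop-info}
We have $\PP N=\mu$, $\PP\dot\ell=0$ and $\PP\dot\ell\dot\ell\trp=-\PP\ddot\ell$. For $f\in L^2(\mu)$,
\[
\PP\oB f=0,\quad\PP(\oB f)^2=\ip{f}{\oJ f},\quad\PP[\dot\ell\,\oB f]=\ip{\bar\gamma}{f},\quad
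\PP\Big(\int|f|\,dN\Big)^2\le C\|f\|^2.
\]
Moreover $\|\oT\|<1$, so that $\oJ$ has a bounded inverse.
\end{prop}

\begin{proof}
Let $f$ be bounded, and differentiate (\ref{loglik}), with $g=1+\epsilon f$, in $(\theta,\epsilon)$ at $(\theta^0,0)$. The gradient $H$ and Hessian $H'$ of $\log(\nu'/\nu)$ are predictable and bounded by $\bU$, and $\int\nu\,ds\le\bU$. The gradient of $\ell$ is $\int H\,dM^\dagger$, and its Hessian is $\int H'dM^\dagger-\int HH\trp\nu\,ds$. The gradient therefore has mean zero, and its covariance is minus the mean Hessian. Direct differentiation gives
\[
\partial_\epsilon\ell=\oB f,\qquad
\partial_\epsilon^2\ell=-\int f^2dN+v\ip{\varphi}{f}^2,\qquad
\nabla_\theta\partial_\epsilon\ell=-\ip{\gamma}{f}.
\]
This proves the identities for bounded $f$. Since $\PP[\bar Z\varphi]=1$, the identity $\PP\oB f=0$ says that $\PP N=\mu$.

Next, $\int|f|dN\le\int|f(\EE)|dM^\dagger+\bU\ip{\varphi}{|f|}$. The first term has second moment $\|f\|^2$. The second has second moment at most $C\|f\|^2$ by (\ref{regular}). This gives the inequality, and the identities extend to $L^2(\mu)$ by continuity. So does the representation
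\begin{equation}
\label{volterra}
\oB f=\int\mathcal V[f(\EE)]\,dM^\dagger,\qquad
\mathcal V[H](s)=H(s)+\frac{\partial_am}{m}\int_0^sH\,dA^\dagger,
\end{equation}
in which $\partial_am/m$ is evaluated at $(N^\dagger(s-),A^\dagger(s);\xi^0)$.

By Gronwall's inequality, $\mathcal V$ is pathwise one-to-one on $L^1(dA^\dagger)$. Hence $\oB f=0$ implies $\|f\|^2=\PP\int f(\EE)^2\nu\,ds=0$. Thus $\ip{f}{\oT f}<\|f\|^2$ for $f\ne0$. A compact nonnegative operator attains its norm, so $\|\oT\|<1$.
\end{proof}

The least favorable direction, efficient score and efficient information are
\begin{equation}
\label{efficient}
q=\oJ^{-1}\bar\gamma,\qquad\tilde\ell=\dot\ell-\oB q,\qquad
\Sigma=\PP\tilde\ell\tilde\ell\trp=-\PP\ddot\ell-\mu(\bar\gamma q\trp).
\end{equation}
By Proposition \ref{prop-info}, $\tilde\ell$ is orthogonal to the range of $\oB$.

The next lemma describes what happens when both arguments of a kernel are sampled from the same data. Put $\tn{a}^2=\Pn\|a\|_n^2$, and let $\oT_nf=\Pn[v\varphi\ip{\varphi}{f}_n]$ on $L^2(\mu_n)$. We use the strong law for U-statistics \cite[Section 5.4]{Ser80}: if $h(D_1,D_2)$ is integrable, then $n^{-2}\sum_{i\ne j}h(D_i,D_j)$ converges almost surely to its mean.

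\begin{lemm}
\label{lemm-sampling}
Let $a$ be a regular kernel.
\begin{itemize}
\item[(a)] $\tn{a}=O_p(1)$. If $e_n$ are data-dependent kernels with $|e_n|\le\bU$ and $\tn{e_n}=o_p(1)$, then $\tn{ae_n}=o_p(1)$. This holds uniformly over a family of such $e_n$.
\item[(b)] $\|(\Pn-\PP)a\|_n^2$, $\Pn[(\mu_n-\mu)a]^2$ and $(\Pn-\PP)(\mu_n-\mu)a$ are all $O_p(n^{-1})$.
\item[(c)] Almost surely $\|\oT_n\|\to\|\oT\|$, and $\ip{f}{\oT_n^lf'}_n\to\ip{f}{\oT^lf'}$ for fixed $f,f'\in L^2(\mu)$ and $l\ge0$.
\end{itemize}
\end{lemm}

\begin{proof}
The diagonal terms $d_i=\int|a(D_i,t)|N_i(dt)$ are IID and integrable. Hence $n^{-2}\sum d_i^2\le(\max_id_i/n)(\sum d_i/n)\to0$ almost surely. The strong law for U-statistics now gives
\begin{equation}
\label{HS}
\tn{a}^2\to\PP\|a\|^2\quad\mbox{almost surely}.
\end{equation}
This uses only the last two properties in (\ref{regular}), so it also holds for the sum of a regular and a bounded kernel. Part (a) follows from (\ref{HS}) and
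\[
\tn{ae_n}\le M\tn{e_n}+\tn{\bU aI\{|a|>M\}},
\]
on letting first $n$ and then $M$ tend to infinity.

For (b), let $\bar a=a-\PP a$. The three quantities are
\[
\frac1{n^3}\sum_j\int\Big[\sum_i\bar a(D_i,t)\Big]^2N_j(dt),\qquad
\frac1{n^3}\sum_i\Big[\sum_j\int a(D_i,t)(N_j-\mu)(dt)\Big]^2,
\]
\[
\frac1{n^2}\sum_{i,j}\int\bar a(D_i,t)(N_j-\mu)(dt).
\]
In the first two, separate the term $i=j$ from the inner sum. Its contribution is at most $2n^{-3}\sum(d_i+\bU_i)^2=o_p(n^{-1})$. Given the unit in the outer sum, the other terms are independent and centered. By Proposition \ref{prop-info} their contribution has mean at most $Cn^{-1}\PP\|a\|^2$. In the third quantity the diagonal has first absolute moment $O(n^{-1})$. The remaining sum has a square-integrable kernel centered in each argument, so its second moment is $O(n^{-2})$.

For (c), write $\oT=\mathsf A^*\mathsf A$ and $\oT_n=\mathsf A_n^*\mathsf A_n$, where $\mathsf A:L^2(\mu)\to L^2(\PP)$ and $\mathsf A_n:L^2(\mu_n)\to L^2(\Pn)$ have kernel $\sqrt v\varphi$. Approximate this kernel within $\epsilon$ in $L^2(\PP\times\mu)$ by a finite sum $\sum b_j(D)f_j(t)$ with bounded factors. By (\ref{HS}) this changes $\mathsf A$, and eventually $\mathsf A_n$, by at most $2\epsilon$ in norm. For the finite sum, the quantities in (c) are continuous functions of finitely many inner products, which converge by the strong law. Let $\epsilon\to0$.
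\end{proof}

\section{Consistency Properties}
\label{sec-consistency}

Consistency of $\hat\theta$ requires identifiability, in the following form.
\begin{enumerate}
\item[(I1)] If $\theta\in\Theta$, $g\ge0$ is bounded, and $\nu(\cdot;\theta,g\Lambda^0)=\nu$ almost everywhere for $ds\times d\PP$, then $\theta=\theta^0$.
\end{enumerate}
Let $\tilde\Lambda_n(dt)=\mu_n(dt)/y(t)$. Define $g_\theta$ on the event ages by $\hat\Lambda_\theta=g_\theta\tilde\Lambda_n$, and put $L_\theta=1+\hat\Lambda_\theta(t^*)$. Choose $C_0\ge1$ with $|w|\le C_0U$ on $\Gamma$, and put $\omega=e^{-3C_0U}$. Then
\begin{equation}
\label{global}
e^{-C_0U}Y(t)\le Y(t;\eta)\le e^{2C_0U},\qquad\eta\in\Gamma.
\end{equation}
Two lemmas precede the theorem.

\begin{lemm}
\label{lemm-bound}
With probability tending to one, $g_\theta(t)\le CL_\theta$ for all $\theta\in\Theta$ and all event ages $t$.
\end{lemm}

\begin{proof}
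By (\ref{Fbounds}) and (\ref{global}), the denominator in (\ref{fixed}) is at least $cL_\theta^{-1}\Pn[\omega Y(t)]$. We have $0\le\omega Y\le1$. Jensen's inequality and (C2) give
\[
\PP[\omega Y(t)]\ge s^{(0)}(t)\exp\{-3C_0\PP[UY(t)]/s^{(0)}(t)\}\ge c'y(t).
\]
Condition on the unit to which an event age belongs, and apply Chernoff's bound to the other $n-1$ units. For $n\ge2$, the expected number of event ages with $\Pn[\omega Y(t)]<c'y(t)/4$ is at most
\[
\int ny(t)e^{-c'ny(t)/16}\,\Lambda^0(dt).
\]
This tends to zero by (C1) and bounded convergence.
\end{proof}

\begin{lemm}
\label{lemm-compact}
The following holds outside a single null set. Suppose that, along a subsequence, $\eta_n\to\eta$ and the functions $g_n\ge0$ are uniformly bounded on the event ages. Then there are a further subsequence and a bounded $g\ge0$ such that:
\begin{itemize}
\item[(a)] $g_n\tilde\Lambda_n\to g\Lambda^0$ and $g_n\mu_n\to g\mu$ weakly.
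\item[(b)] For continuous $f$, put $a_n^f=\int fY(\cdot;\eta_n)g_n\,d\tilde\Lambda_n$ and $a^f=\int fY(\cdot;\eta)g\,d\Lambda^0$. Then $\Pn\{|a_n^f-a^f|>\epsilon\}\to0$ for every $\epsilon>0$, and the $\Pn$-law of $(K,a_n^1,a_n^f)$ converges weakly to the $\PP$-law of $(K,a^1,a^f)$.
\end{itemize}
\end{lemm}

\begin{proof}
For each $f\in L^1(\Lambda^0)$, the strong law gives $\int f\,d\tilde\Lambda_n\to\int f\,d\Lambda^0$ almost surely. In particular $\tilde\Lambda_n\to\Lambda^0$ weakly. By Helly's theorem, $g_n\tilde\Lambda_n$ has a weak limit point bounded by a multiple of $\Lambda^0$, and this defines $g$. Approximating $y$ in $L^1(\Lambda^0)$ by a fixed sequence of continuous functions gives the rest of (a).

Let $Y^l(\cdot;\eta)$ be the step function obtained by taking $\Lambda^0$-averages of $Y(\cdot;\eta)$ over the $2^l$ dyadic intervals $E$ of $\TT$. Put
\[
e_l(D,t)=\omega\sup_{|\eta'-\eta''|\le1/l}|Y(t;\eta')-Y^l(t;\eta'')|\le1.
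\]
For each $D$ we have $Y^l\to Y$ in the separable space $L^1(\Lambda^0;C(\Gamma))$. So $\PP\int e_l\,d\Lambda^0\to0$ by bounded convergence. For fixed $l$ and large $n$,
\[
\Pn[\omega|a_n^f-a^f|]\le C\,\Pn\!\int e_l\,d(\tilde\Lambda_n+\Lambda^0)
+\sum_E\Big|\int_Efg_n\,d\tilde\Lambda_n-\int_Efg\,d\Lambda^0\Big|.
\]
The sum tends to zero by (a), since $\Lambda^0$ has no atoms. The first term tends to $2C\,\PP\int e_l\,d\Lambda^0$ by the strong law for U-statistics, its diagonal being at most $C\tilde\Lambda_n(t^*)/n$. Hence the left side tends to zero. Since $\omega>0$ and its empirical law converges, the first claim in (b) follows.

Almost surely the empirical law of $(K,Y)$ on the Polish space $\mathbb Z_+\times L^1(\Lambda^0;C(\Gamma))$ converges weakly to its true law. For every $\eta$, $g$ and $f$, the vector $(K,a^1,a^f)$ is a continuous function of $(K,Y)$. This gives the second claim. We have used only countably many almost sure statements, none of which involves $\eta_n$, $g_n$ or $f$.
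\end{proof}

\begin{theo}
\label{theo-consistency}
Assume (C1) and (C2).
\begin{itemize}
\item[(a)] Let $\varepsilon_n\to0$. Uniformly over $|\theta-\theta^0|\le\varepsilon_n$,
\[
\sup_{t\in\TT}|\hat\Lambda_\theta(t)-\Lambda^0(t)|=o_p(1),\qquad\Pn(A_\theta-A)^2=o_p(1),
\]
and $g_\theta\le C$ with probability tending to one.
\item[(b)] Under (I1), every estimator $\theta_n$ with $l_P(\theta_n)\ge l_P(\theta^0)$ is consistent. In particular $|\hat\theta-\theta^0|+\sup_{t\in\TT}|\hat\Lambda(t)-\Lambda^0(t)|=o_p(1)$.
\end{itemize}
\end{theo}

\begin{proof}
The suprema are over jointly measurable sets of finite-dimensional parameters, so they are measurable by completeness. Every subsequence has a further subsequence along which the bound of Lemma \ref{lemm-bound} holds eventually, almost surely. Fix a sample point at which this bound, Lemma \ref{lemm-compact} and the strong laws used below all hold. Take any sequence $\theta_n$ as in (a) or (b), and write $g_n$ and $L_n$ for $g_{\theta_n}$ and $L_{\theta_n}$. It suffices to prove the convergence statements along a further subsequence, so we may assume $\theta_n\to\theta$.

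{\em Step 1: $L_n$ is bounded.} Suppose that $L_n\to\infty$ along a subsequence. Apply Lemma \ref{lemm-compact} to the bounded functions $g_n/L_n$. Their limit $g$ has $\int g\,d\Lambda^0=1$, so $\PP\{a^1>0\}>0$ by (C1). For continuous $f\ge0$, equation (\ref{fixed}) gives
\[
\mu_nf=\Pn\big[m(K,L_na_n^1;\xi_n)\,L_na_n^f\big].
\]
Skorohod's representation, Fatou's lemma and (F2) yield
\[
\mu f\ge\PP\big[(K+c_K)(a^f/a^1)I\{a^1>0\}\big].
\]
Each side is the integral of $f$ against a finite measure. The inequality thus extends to the indicator of $E=\{g>0\}$, for which $a^f=a^1$. Therefore
\[
\mu(E)>\PP[KI\{a^1>0\}].
\]
On the other hand, on $\{a^1=0\}$ we have $\int_EY\,d\Lambda^0=0$. There the compensator of the process counting events with ages in $E$ vanishes identically. A counting process almost surely does not jump while its compensator is zero. So $N(E)=0$ on $\{a^1=0\}$, and $\mu(E)=\PP N(E)\le\PP[KI\{a^1>0\}]$. This is a contradiction.

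{\em Step 2: passage to the limit in the likelihood.} By Step 1, Lemma \ref{lemm-compact} applies to $g_n$ itself. Let $g$ now denote its limit. Put $\theta_n'=\theta_n$ in case (a) and $\theta_n'=\theta^0$ in case (b). The inequality $l_P(\theta_n)\ge l_n(\theta_n',\tilde\Lambda_n)$ reads
\[
\mu_n\log g_n+\Pn[R(\eta_n)+F(K,A_{\theta_n};\xi_n)]
\ge\Pn\Big[R(\eta_n')+F\Big(K,\int Y(\cdot;\eta_n')d\tilde\Lambda_n;\xi_n'\Big)\Big].
\]
Since $R$ has Lipschitz constant at most $U^2$, $\Pn R\to\PP R$ uniformly on $\Gamma$. The integrand on the right is eventually dominated by $\bU$. By Lemma \ref{lemm-compact}, applied to the constant function one, the right side tends to $\PP\ell(\theta^0,1)$.

On the left, (\ref{Fbounds}) and Fatou's lemma give $\limsup\Pn F(K,A_{\theta_n};\xi_n)\le\PP F(K,a^1;\xi)$. For continuous $f>0$ we have $\log g_n\le\log f+g_n/f-1$, whence
\[
\limsup\mu_n\log g_n\le\mu(\log f+g/f-1).
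\]
Let $f\ge\epsilon$ tend boundedly and almost everywhere to $g+\epsilon$, and then let $\epsilon\downarrow0$. This gives $\limsup\mu_n\log g_n\le\mu\log g$. Altogether $\ell(\theta,g)$ is integrable, and $\PP\ell(\theta,g)\ge\PP\ell(\theta^0,1)$.

{\em Step 3: identification of the limit.} With $\nu'$ as in (\ref{loglik}), put
\[
\Xi=\ell(\theta,g)-\ell(\theta^0,1)+\int(\sqrt{\nu'}-\sqrt\nu)^2ds.
\]
Then $e^{\Xi/2}$ is the terminal value of the stochastic exponential of $\int(\sqrt{\nu'/\nu}-1)dM^\dagger$, a nonnegative local martingale. So $\PP e^{\Xi/2}\le1$ and $\PP\Xi\le0$. By Step 2, $\nu'=\nu$ almost everywhere. Hence $\theta=\theta^0$, by hypothesis in case (a) and by (I1) in case (b).

Between events, $F(N^\dagger,A^\dagger(\cdot;\eta^0,g\Lambda^0);\xi^0)$ and $F(N^\dagger,A^\dagger;\xi^0)$ now have the same derivative $-\nu$. Since $F$ is strictly decreasing in $a$, induction over the events gives $A^\dagger(\cdot;\eta^0,g\Lambda^0)=A^\dagger$. By (C1), $g=1$ almost everywhere for $\Lambda^0$.

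Thus $\hat\Lambda_{\theta_n}\to\Lambda^0$ weakly, and so uniformly. Lemma \ref{lemm-compact}(b) and domination by $\bU$ give $\Pn(A_{\theta_n}-A)^2\to0$. Finally, $L_\theta\le2+\Lambda^0(t^*)$ uniformly with probability tending to one, and Lemma \ref{lemm-bound} gives the bound on $g_\theta$.
\end{proof}

\section{Distributional Properties}
\label{sec-weak}

Fix $t_1\le t^*$ with $\int_0^{t_1}d\Lambda^0/s^{(0)}<\infty$. This is the condition for a finite limiting variance already in the model without frailty. It allows $t_1=t^*$ when $s^{(0)}$ is bounded away from zero. The estimators do not depend on $t_1$. For $t\le t_1$ define
\[
f_t=I_{[0,t]}/y\in L^2(\mu),\qquad\chi_t=\oB\oJ^{-1}f_t,\qquad b(t)=\int_0^tq\,d\Lambda^0.
\]
The following is the main result.

\begin{theo}
\label{theo-main}
Assume (C1) and (C2), with $\xi^0\ge0$, and let $\varepsilon_n\to0$. Uniformly over $t\le t_1$ and over $\theta=\theta^0+\delta\in\Theta$ with $|\delta|\le\varepsilon_n$,
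\begin{align}
\Psi_n(\theta)&=\Pn\tilde\ell-\Sigma\delta+o_p(n^{-1/2}+|\delta|),\label{rep-score}\\
l_P(\theta)-l_P(\theta^0)&=n\delta\trp\Pn\tilde\ell-\tfrac n2\delta\trp\Sigma\delta+o_p(1+n|\delta|^2),\label{rep-lik}\\
\hat\Lambda_\theta(t)-\Lambda^0(t)&=\Pn\chi_t-b(t)\trp\delta+o_p(n^{-1/2}+|\delta|).\label{rep-Lambda}
\end{align}
Furthermore, $\sqrt n\Pn\tilde\ell$ and $\{\sqrt n\Pn\chi_t:t\le t_1\}$ converge jointly, the latter in $\ell^\infty[0,t_1]$, to independent limits. These are a $N(0,\Sigma)$ vector and a continuous zero-mean Gaussian process $V$ with covariance function $\ip{f_t}{\oJ^{-1}f_{t'}}$.
\end{theo}

\begin{proof}
All stochastic orders below are uniform in $\theta$. By Theorem \ref{theo-consistency}(a) we may work on an event where $g=g_\theta\le C$, $L_\theta\le C$ and $\eta\in\Gamma_0$. Put
\[
h=g-1,\qquad u=1-1/g,\qquad\bar r_n=n^{-1/2}+|\delta|,\qquad r_n=\bar r_n+\|u\|_n.
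\]
Then $h=gu=u+hu$, so that $|h|\le C$ and $\|h\|_n\le C\|u\|_n$. We study the signed measure
\[
\Delta=y(\hat\Lambda_\theta-\Lambda^0)=(\mu_n-\mu)+h\mu_n.
\]

{\em Step 1: first bounds.} Equation (\ref{fixed}) says that, at the event ages,
\begin{equation}
\label{ueq}
u=\PP[\bar Z\varphi]-\Pn[m(K,A_\theta;\xi)\varphi(\cdot;\eta)].
\end{equation}
By the mean value theorem and the Cauchy--Schwarz inequality,
\[
\|u\|_n\le\|(\Pn-\PP)\bar Z\varphi\|_n
+\tn{\bU\varphi}\{\Pn(|A_\theta-A|+|\delta|)^2\}^{1/2}.
\]
Lemma \ref{lemm-sampling} and Theorem \ref{theo-consistency}(a) therefore give $r_n=o_p(1)$. For a regular kernel $a$, Lemma \ref{lemm-sampling} also gives
\begin{equation}
\label{three}
\Pn(\Delta a)^2=O_p(r_n^2),\qquad\Delta(\Pn-\PP)a=o_p(r_n),\qquad\tn{ah}=o_p(1).
\end{equation}
For the first two, apply part (b) to the term $\mu_n-\mu$, and the Cauchy--Schwarz inequality with parts (a) and (b) to the term $h\mu_n$. The third is part (a).

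{\em Step 2: linearization.} The first three $\eta$-derivatives of $\varphi$ are bounded by $\bU\varphi$ on $\Gamma_0$. With dots denoting $\eta$-derivatives at $\eta^0$, define for each unit
\[
x=|\delta|+|\Delta\varphi|+|\Delta\dot\varphi|+|\Delta\ddot\varphi|.
\]
Then $x\le\bU$, and $\Pn[\bU x^2]=O_p(r_n^2)$ by (\ref{three}). Taylor's formula gives
\begin{align*}
A_\theta&=A+\Delta\varphi+(\mu\dot\varphi)\trp(\eta-\eta^0)+O(\bU x^2),\\
\int\nabla_\eta Y(\cdot;\eta)\,d\hat\Lambda_\theta
&=\mu\dot\varphi+\Delta\dot\varphi+(\mu\ddot\varphi)(\eta-\eta^0)+O(\bU x^2).
\end{align*}
The profile score is the sample average of the vector with blocks
\[
\nabla_\eta R(\eta)-m(K,A_\theta;\xi)\int\nabla_\eta Y(\cdot;\eta)\,d\hat\Lambda_\theta
\quad\mbox{and}\quad\partial_\xi F(K,A_\theta;\xi).
\]
The corresponding blocks of $\gamma$ are $\bar Z\dot\varphi-v(\mu\dot\varphi)\varphi$ and $(\partial_\xi m)\varphi$. A further Taylor expansion, using (F1), thus yields
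\begin{align}
m(K,A_\theta;\xi)\varphi(t;\eta)&=\bar Z\varphi(t)-v\varphi(t)\Delta\varphi+\gamma(t)\trp\delta+O(\bU x^2\varphi(t)),\label{taylor1}\\
\Psi_n(\theta)&=\Pn\dot\ell+(\Pn\ddot\ell)\delta-\Delta\Pn\gamma+O_p(r_n^2).\label{taylor2}
\end{align}
Since $\tn{x}^2=\mu_n(\TT)\Pn x^2=o_p(1)$, Lemma \ref{lemm-sampling}(a) shows that
\[
\|\Pn[\bU x^2\varphi]\|_n\le(\Pn x^2)^{1/2}\tn{\bU\varphi x}=o_p(r_n).
\]
Substituting (\ref{taylor1}) in (\ref{ueq}), we obtain, with the remainder measured in $\|\cdot\|_n$,
\begin{equation}
\label{linear}
u=-(\Pn-\PP)[\bar Z\varphi]+\Pn[v\varphi\,\Delta\varphi]-\bar\gamma\trp\delta+o_p(r_n).
\end{equation}

{\em Step 3: the rate.} Because $h=u+hu$,
\[
\Pn[v\varphi\,\Delta\varphi]=\oT_nu+\Pn[v\varphi\,(\mu_n-\mu)\varphi]+\Pn[v\varphi\ip{\varphi h}{u}_n].
\]
The second term has norm $O_p(n^{-1/2})$ by Lemma \ref{lemm-sampling}. The third has norm at most $\tn{v\varphi}\tn{\varphi h}\|u\|_n=o_p(r_n)$. Hence
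\[
\|u\|_n\le\{\|\oT_n\|+o_p(1)\}\|u\|_n+O_p(\bar r_n).
\]
Since $\|\oT_n\|\to\|\oT\|<1$, it follows that $r_n=O_p(\bar r_n)$.

{\em Step 4: linear functionals.} Take the inner product of (\ref{linear}) in $L^2(\mu_n)$ with a fixed bounded $f$. Since $\ip{f}{hu}_n=O_p(r_n^2)$, the left side is $\Delta f-(\mu_n-\mu)f+o_p(\bar r_n)$. By Lemma \ref{lemm-sampling}(b) and (\ref{three}), the three terms on the right are, up to $o_p(\bar r_n)$,
\[
-(\Pn-\PP)[\bar Z\ip{\varphi}{f}],\qquad
\Delta\Pn[v\varphi\ip{\varphi}{f}],\qquad-\ip{f}{\bar\gamma}\trp\delta.
\]
The kernel in the middle term is regular, so that term is $\Delta\oT f+o_p(\bar r_n)$. We conclude that
\[
\Delta\oJ f=\Pn\oB f-\ip{f}{\bar\gamma}\trp\delta+o_p(\bar r_n).
\]
In other words, the linear functional
\[
\mathcal R_n(f)=\Delta f-\Pn\oB\oJ^{-1}f+\ip{f}{q}\trp\delta
\]
is $o_p(\bar r_n)$ at each point of the dense subspace $\oJ L^\infty(\mu)$ of $L^2(\mu)$. For general $f\in L^2(\mu)$,
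\begin{equation}
\label{continuity}
\frac{|\mathcal R_n(f)|}{\bar r_n}\le\frac{\|h\|_n}{\bar r_n}\|f\|_n
+\sqrt n|(\mu_n-\mu)f|+\sqrt n|\Pn\oB\oJ^{-1}f|+C\|f\|.
\end{equation}
Here $\|h\|_n/\bar r_n=O_p(1)$. By Proposition \ref{prop-info}, $\|f\|_n$ and the next two terms have second moments at most $C\|f\|^2$. By approximation, $\mathcal R_n(f)=o_p(\bar r_n)$ for every $f\in L^2(\mu)$.

Apply this to the components of $\bar\gamma$. From (\ref{taylor2}) and (\ref{three}),
\[
\Psi_n(\theta)=\Pn(\dot\ell-\oB q)+\{\PP\ddot\ell+\mu(\bar\gamma q\trp)\}\delta+o_p(\bar r_n).
\]
By (\ref{efficient}) this is (\ref{rep-score}). Equation (\ref{envelope}) then gives (\ref{rep-lik}). Taking $f=f_t$ gives (\ref{rep-Lambda}) for each fixed $t$.

{\em Step 5: uniformity in $t$.} The processes $\int f_t\,dN$ and $\bar Z\ip{\varphi}{f_t}$ are nondecreasing in $t$ and square-integrable. Their increments have second moments at most $C\|f_t-f_{t'}\|^2=C|\int_t^{t'}d\Lambda^0/y|$. Their $L^2(\PP)$ bracketing numbers are therefore $O(\epsilon^{-2})$, and both classes are Donsker \cite[Theorem 19.5]{Vaa98}.

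Next, $\chi_t=\oB f_t+\oB\oJ^{-1}\oT f_t$. The operator $\oB\oJ^{-1}\oT$ is Hilbert--Schmidt, so the last term has the form $\ip{\zeta(D)}{f_t}$, with $\PP\zeta=0$ and $\PP\|\zeta\|^2<\infty$. Thus $\|\sqrt n\Pn\zeta\|=O_p(1)$. It follows that $\sqrt n(\mu_n-\mu)f_t$ and $\sqrt n\Pn\chi_t$ are asymptotically equicontinuous in $t$. Also, $\|f_t\|_n^2\to\|f_t\|^2$ uniformly, by monotonicity. Applying (\ref{continuity}) to $f_t-f_{t'}$, with $t'$ the nearest point of a fine finite grid, proves (\ref{rep-Lambda}) uniformly.

Equicontinuity and the central limit theorem give the joint Gaussian limit. Its covariances follow from Proposition \ref{prop-info}, and independence holds because $\PP[\tilde\ell\chi_t]=0$.
\end{proof}

To deduce the limit laws of the estimators we add the condition
\begin{enumerate}
\item[(I2)] $\Sigma$ is nonsingular.
\end{enumerate}
Let $W\sim N(0,\Sigma^{-1})$ be independent of $V$.

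\begin{coro}
\label{coro-interior}
Assume (C1), (C2), (I1), (I2) and $\xi^0>0$. Then, uniformly in $t\le t_1$,
\begin{gather*}
\sqrt n(\hat\theta-\theta^0)=\Sigma^{-1}\sqrt n\Pn\tilde\ell+o_p(1),\\
\sqrt n[\hat\Lambda(t)-\Lambda^0(t)]+b(t)\trp\sqrt n(\hat\theta-\theta^0)=\sqrt n\Pn\chi_t+o_p(1),
\end{gather*}
and the two left sides are asymptotically independent. Hence $\sqrt n(\hat\theta-\theta^0,\hat\Lambda-\Lambda^0)$ converges weakly to $(W,V-b\trp W)$, whose second component has covariance function
\begin{equation}
\label{cov}
\ip{f_t}{\oJ^{-1}f_{t'}}+b(t)\trp\Sigma^{-1}b(t').
\end{equation}
If (\ref{loglik}) is the full log-likelihood ratio of $D$ for $(\theta,g)$ uniformly near $(\theta^0,1)$, then $\hat\theta$ and $\hat\Lambda(t)$ are regular and semiparametrically efficient.
\end{coro}

\begin{proof}
By Theorem \ref{theo-consistency}, Theorem \ref{theo-main} applies at $\hat\theta$, and $\Psi_n(\hat\theta)=0$ with probability tending to one. The representations follow from (\ref{rep-score}) and (\ref{rep-Lambda}).

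For bounded $f$, Taylor's formula and Proposition \ref{prop-info} show that the submodel $(\theta^0+\epsilon a,(1+\epsilon f)\Lambda^0)$ is locally asymptotically normal with score $a\trp\dot\ell+\oB f$. The influence functions $\Sigma^{-1}\tilde\ell$ and $\chi_t-b(t)\trp\Sigma^{-1}\tilde\ell$ have covariances $a$ and $\int_0^tf\,d\Lambda^0$ with this score. These are the derivatives of the parameters along the submodel, so Le Cam's third lemma gives regularity. Both influence functions lie in the closed linear span of the scores, and are therefore the efficient ones \cite[Section 25.3]{Vaa98}.
\end{proof}

On the boundary, the limits take the form known from parametric models \cite{SelLia87}. Let $e$ be the coordinate vector of $\xi$.

\begin{coro}
\label{coro-boundary}
Assume (C1), (C2), (I1), (I2) and $\xi^0=0$. Then $\sqrt n(\hat\theta-\theta^0,\hat\Lambda-\Lambda^0)$ converges weakly to $(W^+,V-b\trp W^+)$, where
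\[
W^+=W-\min(e\trp W,0)\,\frac{\Sigma^{-1}e}{e\trp\Sigma^{-1}e}.
\]
The statistic $2\{l_P(\hat\theta)-\max_\eta l_P(\eta,0)\}$ converges in law to the equal mixture of a point mass at zero and $\chi_1^2$.
\end{coro}

\begin{proof}
The unrestricted and restricted maximizers both satisfy $l_P\ge l_P(\theta^0)$. They are consistent by Theorem \ref{theo-consistency}, and then $\sqrt n$-consistent by (\ref{rep-lik}). Put $W_n=\Sigma^{-1}\sqrt n\Pn\tilde\ell$. Uniformly for bounded $z$ with $e\trp z\ge0$,
\[
2\{l_P(\theta^0+z/\sqrt n)-l_P(\theta^0)\}=W_n\trp\Sigma W_n-(z-W_n)\trp\Sigma(z-W_n)+o_p(1).
\]
The rescaled maximizers are thus within $o_p(1)$ of the $\Sigma$-projections of $W_n$ on $\{e\trp z\ge0\}$ and on $\{e\trp z=0\}$. With (\ref{rep-Lambda}) this gives the first claim. It also shows that the statistic converges in law to $\max(e\trp W,0)^2/(e\trp\Sigma^{-1}e)$.
\end{proof}

The covariances can be estimated consistently. By (\ref{rep-score}) and (\ref{rep-Lambda}), forward difference quotients of $-\Psi_n(\theta)$ and $-\hat\Lambda_\theta(t)$ at $\hat\theta$, with step $n^{-1/2}$, converge in probability to $\Sigma$ and $b(t)$. In the first term of (\ref{cov}), replace $\PP,\mu,\theta^0,\Lambda^0$ by $\Pn,\mu_n,\hat\theta,\hat\Lambda$, and replace $y$ by the denominator $y/g_{\hat\theta}$ of (\ref{fixed}). By Lemma \ref{lemm-sampling}(a), the estimated kernel differs from $\sqrt v\varphi$ by $o_p(1)$ in $\tn{\cdot}$. The error in $f_t$ is $hf_t$, and $\|hf_t\|_n=o_p(1)$ by truncation of $f_t$. Consistency follows from Lemma \ref{lemm-sampling}(c) and the series $\oJ^{-1}=\sum_l\oT^l$.

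When $\xi^0=0$ we have $v=0$, $\oJ=\mathsf I$ and $y=s^{(0)}$. If $\xi$ is also held at zero in the estimation, the $\eta$-block of (\ref{rep-score}) together with (\ref{rep-Lambda}) gives back the limit theory in Theorem 4 and Corollaries 1 and 2 of \cite{Pen16}.

\section{Identifiability and Information}
\label{sec-ident}

In this section the frailty is gamma. Write $N_-=N^\dagger(s-)$ and define
\[
\Phi_\xi(s)=\int_0^s\frac{\nu\,ds'}{(1+\xi^0N_-)(1+\xi N_-)},\qquad
Q(s)=\frac{N_-}{1+\xi^0N_-}-\Phi_{\xi^0}(s).
\]
The next result says that, locally, the frailty variance acts as the coefficient of one additional covariate $Q$.

\begin{prop}
\label{prop-Q}
Under (C1) and (C2), $\Sigma$ is singular if and only if there are $(a,z)\ne0$ and $f\in L^2(\mu)$ such that $a\trp\dot w+zQ=f(\EE)$ almost everywhere for $\nu\,ds\,d\PP$.
\end{prop}

\begin{proof}
Singularity means that $(a\trp,z)\dot\ell=\oB f$ for some such $(a,z)$ and $f$. The operator in (\ref{volterra}) is now $\mathcal V[H]=H-\xi^0(1+\xi^0A^\dagger)^{-1}\int_0^\cdot H\,dA^\dagger$, and the score for $\eta$ is $\int\mathcal V[\dot w]dM^\dagger$. Differentiation verifies that
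\[
(1+\xi^0A^\dagger)\Phi_{\xi^0}+\xi^0\int_0^\cdot Q\,dA^\dagger=A^\dagger.
\]
Hence $\mathcal V[Q]=N_-/(1+\xi^0N_-)-A^\dagger/(1+\xi^0A^\dagger)=\partial_\xi\log m$. Consequently
\[
(a\trp,z)\dot\ell-\oB f=\int\mathcal V[a\trp\dot w+zQ-f(\EE)]\,dM^\dagger.
\]
The claim follows from the martingale isometry, since $\mathcal V$ is one-to-one.
\end{proof}

We call a model with gamma frailty {\em standard} if it satisfies the following. Either of $\alpha$ and $\beta$ may be absent.
\begin{enumerate}
\item[(S1)] $\kappa(s;\eta)=\rho(N_-;\alpha)e^{X(s)\beta}$, where $\Gamma$ is a product set, $\rho(0;\alpha)=1$, and $\rho(\cdot;\alpha^0)$ is bounded. The first three derivatives of $\log\rho(k;\cdot)$ are bounded by $C(1+k)$. The map $\alpha\mapsto\rho(\cdot;\alpha)$ is one-to-one, and the components of $\dot\rho(\cdot;\alpha^0)$ are linearly independent.
\item[(S2)] $Y^\dagger(s)=I\{s\le\tau\}$, where $\tau\le s^*$ and $\PP\{\tau>s\}>0$ for $s<s^*$. The covariate $X$ is bounded, and $X(0+)$ exists and has a nonsingular covariance matrix. The elements $Z$, $\tau$ and $X$ are independent, and $ZA^\dagger$ is the compensator given all three.
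\item[(S3)] $t^*=s^*$, and $\lambda^0$ is positive and bounded. The effective age starts at zero, has slope one between events, and satisfies $\EE(s)\le s$. Its value after an event is drawn from a law depending only on the observed past.
\end{enumerate}
This covers perfect, minimal, Brown--Proschan and Kijima repairs with observed effective ages, and the choice $\rho(k;\alpha)=\alpha^k$ with $\alpha^0\le1$.

\begin{theo}
\label{theo-standard}
A standard model satisfies (C1) and (C2). It satisfies (I1) and (I2), for every $\xi^0\ge0$, except possibly when
\begin{equation}
\label{poisson}
\beta^0=0,\qquad\rho(\cdot;\alpha^0)\equiv1,\qquad\EE(s)=s\mbox{ for all }s\le\tau\mbox{ almost surely}.
\end{equation}
Under (\ref{poisson}):
\begin{itemize}
\item[(a)] (I1) fails if and only if $\xi^0>0$ and $\rho(k;\alpha)\equiv1+\xi^0k$ for some admissible $\alpha$;
\item[(b)] (I2) fails if and only if $\xi^0=0$ and $a\trp\dot\rho(k;\alpha^0)\equiv k$ for some $a$.
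\end{itemize}
\end{theo}

\begin{proof}
The conditional intensity is at most $CZ$. So $N^\dagger$ can be constructed by thinning a mixed Poisson process $\Pi$ of rate $CZ$, independent of $(\tau,X)$. The variable $\Pi(s^*)$ has an exponential moment. Considering the event $\Pi(s^*)=0$ gives $s^{(0)}(t)\ge c\PP\{\tau\ge t\}$ for $t>0$, and hence (C1). Since $\EE(s)\le s$,
\[
Y(t)\le C\{1+\Pi(s^*)\}I\{\tau\ge t\},\qquad
\int\frac{dN}{s^{(0)}}\le C\int\frac{I\{\tau\ge s\}}{\PP\{\tau\ge s\}}\,\Pi(ds).
\]
By independence, (C2) holds with $U=C_\epsilon e^{\epsilon K}$, on taking $\epsilon$ small in terms of $p$ and then $\Gamma_0$ small in terms of $\epsilon$.

We next show that failure of either (I1) or (I2) gives an identity
\begin{equation}
\label{identity}
f(\EE(s))+r(N_-)+X(s)\beta'=z\Phi_\xi(s)\quad\mbox{for almost all }s\le\tau,\mbox{ almost surely},
\end{equation}
with $r(0)=0$. For (I2) this is Proposition \ref{prop-Q}, after a change of sign of $f$. There $\xi=\xi^0$, $a=(a_1,\beta')$, and
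\[
r(k)=a_1\trp(\dot\rho/\rho)(k;\alpha^0)+zk/(1+\xi^0k).
\]
For (I1), solving the equation $\nu(\cdot;\theta,g\Lambda^0)=\nu$ for $A^\dagger(\cdot;\eta,g\Lambda^0)$ gives
\[
Y^\dagger\kappa(\cdot;\eta)\,(g\lambda^0)(\EE)=\frac{\nu}{1+\xi N_-}\exp\Big\{\int_0^\cdot\frac{\xi\nu\,ds}{1+\xi N_-}\Big\}.
\]
Divide by the same formula at the true value and take logarithms. The result is (\ref{identity}) with $f=\log g$, $\beta'=\beta-\beta^0$, $z=\xi-\xi^0$ and
\[
r(k)=\log\frac{\rho(k;\alpha)(1+\xi k)}{\rho(k;\alpha^0)(1+\xi^0k)}.
\]

We first use the time to the first event, as in \cite{ElbRid82}. Before that event, $\Phi_\xi(s)$ equals
\[
H(s,X)=\frac1{\xi^0}\log\Big(1+\xi^0\int_0^se^{X\beta^0}d\Lambda^0\Big),
\]
read as a limit if $\xi^0=0$. Given $X$, a unit is uncensored and event-free at any $s<s^*$ with positive probability. So $f(s)+X(s)\beta'=zH(s,X)$ for almost all $s$ and $X$. Subtract this identity for two independent copies of $X$, and let $s\downarrow0$. By (S2), $\beta'=0$.

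Since $\lambda^0>0$, the event $E_{k,\epsilon}=\{K\ge k,\ S_k<\min(\epsilon,\tau)\}$ has positive probability for all $k\ge1$ and $\epsilon>0$. If $z=0$, then $f=0$ almost everywhere, and therefore $r\equiv0$. By (S1) this gives $\theta=\theta^0$ or $(a,z)=0$, contrary to the assumed failure. So $z\ne0$.

Then $H(\cdot,X)$ is a nonrandom function $H$, which forces $\beta^0=0$ by (S2), and $f=zH$ almost everywhere. As $\EE$ has slope one, we may replace $f$ by $zH$ in (\ref{identity}). By left-continuity,
\[
zH(\EE(s))+r(N_-)=z\Phi_\xi(s)\quad\mbox{for all }s\le\tau.
\]
On $E_{k,\epsilon}$, just after $S_k$, both $H(\EE)$ and $\Phi_\xi$ are at most $C\epsilon$. Hence $r\equiv0$ and $H(\EE)=\Phi_\xi$. Since $\Phi_\xi$ is continuous and $H$ is continuous and strictly increasing, $\EE$ has no jumps. Thus $\EE(s)=s$. Differentiating $H=\Phi_\xi$ gives
\[
\frac1{1+\xi^0\Lambda^0(s)}=\frac{\rho(N_-;\alpha^0)}{(1+\xi N_-)(1+\xi^0A^\dagger(s))}.
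\]
Using $E_{k,\epsilon}$ again and letting $\epsilon\downarrow0$, we get $\rho(k;\alpha^0)=1+\xi k$. Boundedness forces $\xi=0$ and $\rho(\cdot;\alpha^0)\equiv1$, which proves (\ref{poisson}). The relations $\xi=0$, $z\ne0$ and $r\equiv0$ give the necessity in (a) and (b).

Conversely, assume (\ref{poisson}). Under the condition in (a), the parameter $(\alpha,\beta,\xi)=(\alpha,0,0)$ with $g=1/(1+\xi^0\Lambda^0)$ reproduces $\nu$. Under the condition in (b), $a\trp\dot\rho(N_-;\alpha^0)-Q=\Lambda^0(\EE)$, so $\Sigma$ is singular by Proposition \ref{prop-Q}.
\end{proof}

Thus Corollaries \ref{coro-interior} and \ref{coro-boundary} hold in a standard model as soon as the covariates, the event count or the interventions have any effect. Exception (a) is the classical equivalence of the gamma-mixed Poisson and P\'olya processes \cite{Fel43}.

Exception (b) occurs for $\rho(k;\alpha)=\alpha^k$ at a Poisson process, and there the $\sqrt n$ rate is lost. To see this, take frailty variance $\xi$, $\alpha=e^{-\xi}$, $\beta=0$ and $g=e^{\xi\Lambda^0}$. The resulting intensity $\nu'$ satisfies
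\[
\frac{\nu'}{\nu}=(1+\xi N_-)e^{-\xi N_-}\,
\frac{1+\xi\int_0^sg\,d\Lambda^0}{1+\xi\int_0^se^{-\xi N_-}g\,d\Lambda^0}.
\]
This ratio is bounded above, and its logarithm is $O(\xi^2(1+K)^2)$. The Kullback--Leibler divergence $\PP\int\{\nu'/\nu-1-\log(\nu'/\nu)\}\nu\,ds$ is therefore $O(\xi^4)$. Take $\xi$ to be a small multiple of $n^{-1/4}$. Le Cam's two-point argument shows that no estimator of $\alpha$ or $\xi$ has error $o_p(n^{-1/4})$ locally uniformly at this point.

We close with the limits of these results. The effective age is observed, and $\Theta$ is compact. Our hypotheses use three derivatives and moment bounds, whereas those of \cite{Pen16} use two derivatives and assume several uniform laws of large numbers, so the two sets of conditions are not nested. Finally, (F1) excludes the log-normal and positive stable frailties, which are not treated here.

\end{document}
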